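# Asymmetry of Bregman Balls and the Complexity of Lagrangian Transformation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of a multipliers method minimizes the objective plus a convex penalty of the $q$ constraint values. In linear programming (LP), quadratic penalties produce the Newton and interior ellipsoid steps, while the Lagrangian Transformation (LT) uses nonquadratic ones. We determine how many steps a nonquadratic penalty can save.

The answer depends on one number, the asymmetry $K\ge1$ of the Bregman balls of the penalty. Assume exact steps and a start on the central path. With asymmetry at most $K$, reducing the duality gap by the factor $\epsilon$ takes $\Theta(\sqrt{q/K}\,\ln(1/\epsilon))$ steps, provided $K\le10^{-10}q$ and $\exp(-\sqrt{Kq})\le\epsilon\le0.1$. An LT method attains the upper bound on every convex program with a nonempty bounded optimal set. The lower bound holds already for LP. It covers all deterministic methods that see the constraint matrix only through such steps, with separable or nonseparable penalties.

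Consequently a fixed strictly concave $C^2$ transformation, with affine changes allowed, either reaches any accuracy in one step or improves on the quadratic by at most a constant factor. In this model, neither polynomial penalties of fixed degree nor smoothed $\ell_\nu$-regression with fixed $\nu\ge2$ can remove the factor $\sqrt q$.

**Keywords:** Lagrangian Transformation; Bregman Distance; Interior Ellipsoid Method; Oracle Complexity; Linear Programming.

**Mathematics Subject Classifications:** 90C25; 90C05; 90C60

## 1 Introduction

Dikin's method [9] moves by optimizing over an ellipsoid. Since Renegar [16] it has been known that $O(\sqrt q\ln(1/\epsilon))$ quadratic subproblems suffice for an LP with $q$ inequalities. Exterior point methods, such as the modified barrier function (MBF) method [14], solve nonquadratic subproblems, and many transformations have been proposed for them.

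Matioli and Gonzaga [12] and Polyak [15] linked the two families by interpreting an LT step as an interior ellipsoid step for the dual problem. Polyak points to the lack of polynomial bounds as the main weakness of exterior methods. He closes with the prospect of a linear rate whose ratio depends only on $q$.

This link raises a question. If every LT step resembles an ellipsoid step, what does the transformation contribute, and what is the best ratio that a given transformation permits?

A related question was raised by Adil, Bullins, Jambulapati and Sidford [1]. They reduced the iteration count for high-norm regression by replacing least squares with smoothed $\ell_\nu$-regression, and named a similar improvement for LP as an open direction.

Our answer is in terms of the asymmetry $K$ of a penalty. This is the largest ratio in which the center of a Bregman ball divides a chord through it.

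First, we give an LT method with ratio $1-\Omega(\sqrt{K/q})$ for $1\le K\le q$ (Theorem 2). It needs a centered start and a nonempty bounded optimal set, but neither smoothness nor self-concordance of the convex program.

Second, we show that for $K\le10^{-10}q$ no deterministic black-box method with asymmetry $K$ has a ratio of better order during its first $\Omega(q)$ steps, even on LP (Theorem 3). This is the main result. The penalties may be chosen adaptively, may couple all constraints, and may have unbounded curvature ratio.

Third, for large $q$ we find the complexity of each individual strictly concave $C^2$ transformation up to absolute constants (Theorem 4). There is nothing between one step and order $\sqrt q$ steps. In particular, the question of [1] has a negative answer for deterministic black-box reductions.

The classical lower bounds of Todd and Ye [17] and of Deza, Nematollahi and Terlaky [7] concern methods that stay in a neighborhood of the central path. Those of [1] concern zero-respecting methods on general convex functions, and those of [8] concern matrix-vector products. Sublinear rates for the proximal method with a logarithmic barrier are studied in [6]. We know of no earlier result that determines the complexity of LP for nonquadratic steps.

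Several tools are borrowed. The resisting oracle is due to Nemirovsky and Yudin [13]. Our method follows targets in the sense of [10], and its quadratic case is Darvay's step [5]. Lemma 6 uses a barrier potential in the spirit of [2]. The number $K$ is Minkowski's measure of asymmetry (see [4]) applied to Bregman balls. It differs from the symmetry coefficient of [3], which exchanges the two arguments of the distance.

Section 2 fixes the model and Section 3 introduces asymmetry. The method is described in Section 4 and analyzed in Section 5. Section 6 contains the lower bound and its consequences, and Section 7 lists what remains open.

## 2 Problem Formulation and Basic Assumptions

For a convex $f:\mathbb R^n\to\mathbb R$ and concave $c_1,\dots,c_q:\mathbb R^n\to\mathbb R$ we study

$$(P)\qquad \min\{f(x)\mid c(x)\ge0\},\qquad c=(c_1,\dots,c_q).$$

Put $L(x,\lambda)=f(x)-(\lambda,c(x))$ and $d(\lambda)=\inf_xL(x,\lambda)$. The vector of ones, in any dimension, is $e$. The $j$-th unit vector is $e_j$, and $\|\cdot\|$ is the Euclidean norm. Two assumptions are in force throughout.

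**A1.** The optimal set of (P) is nonempty and bounded.

**A2.** A point $x^0$ is given that minimizes $L(\cdot,e)$ and satisfies $c(x^0)=e$.

Any point of the logarithmic central path satisfies A2 after $f$ and the $c_i$ are multiplied by positive constants.

We call $(x,\lambda)$ an *interior pair* if $c(x)>0$, $\lambda>0$ and $x$ minimizes $L(\cdot,\lambda)$. Its duality gap is $f(x)-d(\lambda)=(\lambda,c(x))$, so $(x^0,e)$ has gap $q$. An *$\epsilon$-solution* is a feasible $x$ together with $\lambda\ge0$ such that $f(x)-d(\lambda)\le\epsilon q$.

A *penalty* is a differentiable strictly convex function $\Phi:\mathbb R^q\to\mathbb R$. The *step* with penalty $\Phi$ returns

$$x^+\in\operatorname{Argmin}\{f(x)+\Phi(c(x))\mid x\in\mathbb R^n\},\qquad c(x^+),\qquad\lambda^+=-\nabla\Phi(c(x^+)).\tag{1}$$

A *method* is a deterministic rule that chooses each penalty, and finally an output, from the earlier replies. It learns about the problem only through (1). All other computation is free.

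The lower bound will use the problems

$$\min\{(a,x)\mid c(x)=Ax+e\ge0\},\qquad a=(1,0,\dots,0),\quad A^Te=a,\quad\operatorname{rank}A=n.\tag{2}$$

They satisfy A1 and A2 with $x^0=0$, and only the $q\times n$ matrix $A$ is unknown. For (2), a quadratic penalty turns (1) into a weighted least squares problem. Such problems give the Newton directions of interior point methods and the interior ellipsoid steps.

## 3 Lagrangian Transformation and Asymmetry

The Bregman distance of a differentiable convex function $\Phi$ is

$$B_\Phi(u',u)=\Phi(u')-\Phi(u)-(\nabla\Phi(u),u'-u).$$

**Definition 1.** *The asymmetry $K(\Phi)$ is the least $K\ge1$ such that*

$$B_\Phi(u-h/K,\,u)\le B_\Phi(u+h,\,u)\qquad\text{for all }u,h.\tag{3}$$

*If there is no such $K$, then $K(\Phi)=\infty$. A method has asymmetry $K$ if all its penalties satisfy (3).*

By convexity, (3) remains true when $K$ is increased.

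**Lemma 1.**

1) *Inequality (3) is preserved by sums, positive multiples, affine substitutions and the addition of affine functions.*

2) *If $S(h)\le B_\Phi(u+h,u)\le\kappa S(h)$ for a quadratic form $S\ge0$ and all $u,h$, then $K(\Phi)\le\sqrt\kappa$. Convex quadratics have $K=1$.*

3) *A convex polynomial of degree $\nu\ge2$, in any number of variables, has $K\le3\nu^2$.*

4) *For real $\nu\ge2$ the function $|t|^\nu$ has $K\le3\nu$.*

5) *If $\Phi$ is a penalty and $K(\Phi)<\infty$, then its derivative along every line is unbounded above and below. In particular $\Phi$ has bounded level sets.*

6) *If $\Phi(\chi,y)$ is a penalty satisfying (3), then so is $g(y)=\min_\chi\Phi(\chi,y)$.*

*Proof.* Items 1) and 2) follow directly from the definition.

3) Let $P(t)=B_\Phi(u+th,u)$. Then $P(0)=0$ and $0\le P\le P(1)$ on $[0,1]$. Repeated use of Markov's inequality for polynomials gives $|P^{(j)}(0)|\le(2\nu^2)^jP(1)$. By Taylor's formula,

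$$P(-1/(3\nu^2))\le(\exp(2/3)-1)P(1)\le P(1).$$

4) The center $u=0$ is trivial, and by homogeneity all others reduce to $u=1$. Let $P(h)=|1+h|^\nu-1-\nu h$, $K=3\nu$ and $h>0$. Since $P''(-t)\le P''(t)$ for $t>0$, we have $P(-h/K)\le P(-h)\le P(h)$.

To prove $P(h/K)\le P(-h)$ we compare derivatives in $h$. It is enough that

$$K^{-1}\big((1+h/K)^{\nu-1}-1\big)\le1-\operatorname{sgn}(1-h)\,|1-h|^{\nu-1}.$$

For $h\le3$ the left side is at most $(\exp(h/3)-1)/6\le h/9$, and the right side is at least $\min\{h,1\}$. For $h\ge3$ use $1+h/K\le h-1$.

5) Let $\phi$ be the restriction of $\Phi$ to a line, and suppose $\sigma=\sup\phi'<\infty$. Divide (3), with center $t$, by $h$ and let $h\to+\infty$. This gives $(\phi'(t)-\phi'(0))/K\le\sigma-\phi'(t)$, which fails for large $t$. Reversing the line gives the other direction.

6) The minimum is attained by 5). The function $g$ is strictly convex, and it is differentiable because at each point a differentiable function touches it from above. If $\chi$ is the minimizer for $y$, then

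$$B_g(y+h,y)=\min_{h'}B_\Phi\big((\chi+h',y+h),(\chi,y)\big).$$

Apply (3) to the minimizing displacement $(h',h)$. $\square$

A *transformation* is a differentiable strictly concave function $\psi:\mathbb R\to\mathbb R$, and we write $K(\psi)$ for $K(-\psi)$. Its *copies* are the functions $\alpha\psi(\beta t+t_0)+\mu t$ with $\alpha>0$ and $\beta\ne0$. They all have the same asymmetry. A *$\psi$-method* uses only penalties $-\sum_i\psi_i(u_i)$ in which each $\psi_i$ is a copy of $\psi$.

We use the LT of [15] with a separate scaling parameter for each constraint:

$$\mathcal L(x,\lambda,k)=f(x)-\sum_{i=1}^qk_i^{-1}\psi(k_i\lambda_ic_i(x)).\tag{4}$$

Our normalization is $\psi'(1)=1$, in place of $\psi'(0)=1$. For a normalized $\psi$ put

$$\eta(t)=(t-1)(1-\psi'(t)),\qquad T_\Delta=\{t\mid\eta(t)\le\Delta^2\}.$$

The function $\eta$ vanishes at $1$ and increases strictly to infinity as $t$ moves away from $1$. Hence $T_\Delta$ is a compact interval. Also

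$$t\psi'(t)-1=(t+\psi'(t)-2)-\eta(t).\tag{5}$$

**Definition 2.** *A normalized transformation has type I, with parameters $\Delta>0$ and $M\ge1$, if*

$$t>0\quad\text{and}\quad1\le t\psi'(t)\le1+\tfrac18\sqrt{\eta(t)}+M\eta(t)\qquad\text{on }T_\Delta.\tag{6}$$

*It has type II if, with $\Delta=1/4$,*

$$|t+\psi'(t)-2|\le\tfrac18\sqrt{\eta(t)}\qquad\text{on }T_\Delta.\tag{7}$$

For type II, (5) and (7) show that on $T_\Delta$ both $t$ and $\psi'(t)$ are positive and $|t\psi'(t)-1|\le\frac38\sqrt{\eta(t)}$. Therefore

$$\big|\sqrt{t\psi'(t)}-1\big|\le\tfrac14\sqrt{\eta(t)}\qquad\text{on }T_\Delta.\tag{8}$$

**Lemma 2.**

1) *For $K\ge4$ define a two-sided truncation $\psi_K$ of the logarithm by*

$$\psi_K'(t)=\begin{cases}2+K(1/2-t),&t\le1/2,\\ 1/t,&1/2\le t\le2,\\ 1/2-(t-2)/K,&t\ge2.\end{cases}$$

*Then $K(\psi_K)\le K$, and $\psi_K$ has type I with $\Delta^2=K/8$ and $M=1$.*

2) *Every $C^2$ transformation has a copy of type II.*

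3) *If $\psi$ is a $C^2$ transformation and $32\le k<K(\psi)$, then some copy has type I with $\Delta^2=k/16$ and some finite $M$.*

*Proof.* 1) The slopes of $-\psi_K'$ lie in $[1/K,K]$, so item 2) of Lemma 1 applies with $\kappa=K^2$.

Condition (6) is clear on $[1/2,2]$. The graph of $\psi_K'$ is symmetric in the diagonal, so it remains to consider $t\ge2$. There $\eta(t)\ge(t-1)/2$, and $t\in T_\Delta$ implies $t\le1+K/4\le K/2$. Thus

$$t\psi_K'(t)-1=(t-2)(1/2-t/K)\in[0,\eta(t)].$$

2) Choose $t_0$ with $\psi''(t_0)<0$, and take the copy whose derivative is

$$z(t)=1+\frac{\psi'(t_0+\beta(t-1))-\psi'(t_0)}{\beta|\psi''(t_0)|}.$$

For small $\beta>0$ we have $|z'+1|\le0.1$ on $[0,2]$. On this interval $\eta(t)\ge0.9(t-1)^2$ and $|t+z(t)-2|\le0.1|t-1|$. Hence $T_{1/4}\subset[0,2]$ and (7) holds.

3) There are $t_0$ and $h$ at which (3) fails for $-\psi$ with constant $k$. Let $\phi(t)=\alpha B_{-\psi}(t_0+th/k,t_0)$, with $\alpha$ chosen so that $\phi(k)=k/2$. Then $\phi(-1)>k/2$, and convexity gives $\phi'(k/2)\le1$ and $\phi'(-1)<-k/2$.

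The decreasing function $z_0(t)=2-\phi'(t-2)$ therefore satisfies

$$z_0(1)>k/2,\qquad z_0(2)=2,\qquad z_0(k/2)\ge1.$$

So $tz_0(t)$ attains its minimum over $[1,k/2]$ at an interior point $t_*$, and both $t_*$ and $z_0(t_*)$ lie in $[1,4]$. Take the copy with derivative $z(t)=z_0(t_*t)/z_0(t_*)$.

Let $\Gamma$ be the largest interval containing $1$ on which $tz(t)\ge1$. It consists of positive numbers and contains $[1/t_*,k/(2t_*)]$. At a finite endpoint of $\Gamma$ we have $tz(t)=1$ and $\max\{t,z(t)\}\ge k/8$. By (5), $\eta\ge k/8-2\ge k/16$ at such a point. Hence $T_\Delta\subset\Gamma$, which gives the lower bound in (6).

Since $tz(t)$ has a local minimum at $1$, we have $z'(1)=-1$. Thus $tz(t)-1=o(|t-1|)$ and $\eta(t)\sim(t-1)^2$, so the upper bound in (6) holds near $1$. On the rest of $T_\Delta$ the function $\eta$ is bounded away from zero, and a large $M$ suffices. $\square$

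## 4 LT Multipliers Method

Let $(x,\lambda)$ be an interior pair and put $v_i=\sqrt{\lambda_ic_i(x)}$. Its gap is $\|v\|^2$. Given a *target* $w\in\mathbb R^q_{++}$, set

$$k_i=w_i^{-2},\qquad\bar\lambda_i=\lambda_iw_i/v_i,\tag{9}$$

and perform the step

$$x^+\in\operatorname{Argmin}_x\mathcal L(x,\bar\lambda,k),\qquad\lambda_i^+=\bar\lambda_i\psi'(y_i),\quad\text{where }y_i=k_i\bar\lambda_ic_i(x^+).\tag{10}$$

**Lemma 3.** *If $\psi$ has type I, assume $w\le v$ and put $R=\|v-w\|$. If $\psi$ has type II, put $R=\frac98\|v-w\|$. Suppose that $R\le\Delta\min_iw_i$. Then the minimum in (10) is attained, every minimizer gives an interior pair $(x^+,\lambda^+)$, and*

$$y_i\in T_\Delta,\qquad v_i^+=w_i\sqrt{y_i\psi'(y_i)},\qquad\sum_iw_i^2\eta(y_i)\le R^2.\tag{11}$$

*Proof.* Temporarily continue $\psi'$ with slope $-1$ outside $T_\Delta$. This does not change $T_\Delta$. For type I we now have $t+\psi'(t)\ge2$ on all of $\mathbb R$, and for type II inequality (7) holds on all of $\mathbb R$.

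Let $\tilde\Phi$ be the resulting penalty, and consider the convex problem

$$\min\{f(x')+\tilde\Phi(u)\mid c(x')\ge u\}.\tag{12}$$

On its feasible set $f(x')\ge d(e)+(e,u)$, and $\tilde\Phi$ grows quadratically. So $u$ is bounded on each level set, and then so is $x'$ by A1. Let $(x^+,u^+)$ be a solution. By the optimality conditions, $\lambda^+=-\nabla\tilde\Phi(u^+)\ge0$, the point $x^+$ minimizes $L(\cdot,\lambda^+)$, and $(\lambda^+,c(x^+)-u^+)=0$.

Adding $L(x,\lambda)\le L(x^+,\lambda)$ and $L(x^+,\lambda^+)\le L(x,\lambda^+)$ gives $(\lambda^+-\lambda,c(x^+)-c(x))\ge0$. Consequently $(\lambda^+-\lambda,u^+-c(x))\ge0$. With $y_i=k_i\bar\lambda_iu_i^+$ this reads

$$\sum_i(w_iy_i-v_i)(w_i\psi'(y_i)-v_i)\ge0,$$

or equivalently

$$\sum_iw_i^2\eta(y_i)+\sum_iw_i(v_i-w_i)\big(y_i+\psi'(y_i)-2\big)\le\|v-w\|^2.$$

Denote the first sum by $\sigma^2$. For type I the second sum is nonnegative. For type II it is at least $-\frac18\sigma\|v-w\|$. In both cases $\sigma\le R$.

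Hence $y_i\in T_\Delta$, so $u^+>0$, $\lambda^+>0$ and $c(x^+)=u^+$. This gives (11).

The original penalty $\Phi$ has the same gradient as $\tilde\Phi$ at $u^+$. In the identity

$$\mathcal L(x',\bar\lambda,k)=L(x',\lambda^+)+\big[\Phi(c(x'))+(\lambda^+,c(x'))\big]$$

both terms are therefore minimized at $x^+$. Any other minimizer of $\mathcal L$ also minimizes both terms, and by strict convexity it has the same constraint values. $\square$

Thus the step can be computed from the convex problem (12), even if $\psi$ is not monotone.

## 5 Convergence Analysis

We iterate (9)–(10) from $(x^0,\lambda^0)=(x^0,e)$ with targets $w^s$.

**Theorem 1.**

1) *Let $\psi$ have type I and let $q\ge M^2\Delta^2$. Put $\gamma=\Delta/(4\sqrt q)$, $\tau_s=(1-\gamma/2)^s$ and $w^s=(1-\gamma)v^s+\frac12\gamma\tau_se$. Then all iterates are interior pairs and*

$$f(x^s)-d(\lambda^s)\le4q\exp(-\gamma s).$$

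2) *Let $\psi$ have type II. Put $\tau_s=(1-0.1/\sqrt q)^s$ and $w^s=\tau_{s+1}e$. Then all iterates are interior pairs and*

$$f(x^s)-d(\lambda^s)\le4q\exp\big(-s/(5\sqrt q)\big).$$

*Proof.* 1) We show by induction that $v^s\ge\tau_se$ and $\|v^s\|\le2\sqrt q\,\tau_s$. Both hold for $s=0$. Note that $\gamma\le1/(4M)\le1/4$. The induction hypothesis gives

$$\tau_{s+1}e\le w^s\le v^s,\qquad\|w^s\|\le(2-\tfrac32\gamma)\sqrt q\,\tau_s,\qquad R\le2\gamma\sqrt q\,\tau_s=\tfrac12\Delta\tau_s.$$

So Lemma 3 applies. By (6) and (11), $v^{s+1}\ge w^s\ge\tau_{s+1}e$ and

$$\|v^{s+1}\|^2\le\|w^s\|^2+\tfrac18\|w^s\|R+MR^2\le q\tau_s^2\big[(2-\tfrac32\gamma)^2+\tfrac12\gamma+\gamma\big]\le q\tau_s^2(2-\gamma)^2.$$

The last expression equals $4q\tau_{s+1}^2$, which completes the induction and proves the bound.

2) We show that $\|v^s-\tau_se\|\le\tau_s/10$. If this holds for $s$, then $\|v^s-w^s\|\le\tau_s/5$. Thus $R\le\frac9{40}\tau_s\le\frac14\tau_{s+1}$, and Lemma 3 applies. By (8) and (11),

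$$\|v^{s+1}-\tau_{s+1}e\|\le R/4\le\tau_{s+1}/16.$$

In particular $\|v^s\|^2\le4q\tau_s^2$ for all $s$. $\square$

**Theorem 2.**

1) *For each $K\in[1,q]$ there is an LT method of asymmetry $K$ that, on every problem satisfying A1 and A2, generates interior pairs with*

$$f(x^s)-d(\lambda^s)\le4q\exp\Big(-\frac s{40}\sqrt{\frac Kq}\Big).\tag{13}$$

2) *If $\psi$ is a $C^2$ transformation with $K=K(\psi)<\infty$, then (13) holds for a $\psi$-method whenever $q\ge q_0(\psi)$.*

3) *If $\psi$ is a $C^2$ transformation with $K(\psi)=\infty$, then for every $q$ and $0<\epsilon<1$ a $\psi$-method finds an $\epsilon$-solution in one step.*

*Proof.* 1) For $K\ge4$ apply Theorem 1 to $\psi_K$. For $K<4$ use the quadratic with $\psi'(t)=2-t$, which has type II.

2) For $K<64$ use a copy of type II. For $K\ge64$ use item 3) of Lemma 2 with $k=K/2$, and take $q_0=M^2\Delta^2$.

3) Let $\alpha=\epsilon/2$. Take a copy of type I with $\Delta\ge\sqrt q/\alpha$, and the target $w=\alpha e$. By Lemma 3 we obtain an interior pair. Let $u^+=c(x^+)$.

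Since $\psi'$ is decreasing and $\psi'(1)=1$, we have $\min\{u_i^+,\lambda_i^+\}\le\alpha$ for each $i$. As in Lemma 3, $(\lambda^+-e,u^+-e)\ge0$. Therefore

$$(\lambda^+,u^+)\le\alpha(e,u^++\lambda^+)\le\alpha\big(q+(\lambda^+,u^+)\big),$$

and the gap is at most $\epsilon q$. $\square$

## 6 Lower Complexity Bound for LP

Throughout this section

$$1\le K\le10^{-10}q,\qquad\theta=\sqrt K,\qquad H=50\theta,\qquad\delta=1000H/\sqrt q\le\tfrac12,\qquad\rho=1-\delta.$$

**Theorem 3.** *Let $1\le N\le\min\{n,q-n\}/20$. For every method of asymmetry $K$ there are two problems (2) that give the same replies to its first $N$ steps and whose optimal values differ by at least*

$$\frac25\,q\,\Big(1-5\cdot10^4\sqrt{K/q}\Big)^{2N}.$$

We build the range of $A$ while the method runs. Each step is answered by deciding the status of four constraints (Lemma 4). What remains is a centered LP about which the method knows nothing, and its optimal value enters the original one with the factor $\rho^2$ (Lemma 5). The four constraints are chosen so that all earlier decisions remain correct (Lemma 6).

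We write $y_I$ for the restriction of $y$ to an index set $I$, and $y_{-j}$ for $y$ with its $j$-th entry set to zero. Two-element index sets are listed in increasing order.

**Lemma 4.** *Let $F\subset\{1,\dots,q\}$ with $|F|\ge0.9q$, and let $g$ be a penalty on $\mathbb R^F$ with $K(g)\le K$. There are a partition $F=U\cup U'$ and families $\mathcal I$, $\mathcal J$ of two-element subsets of $U$, $U'$ respectively, each with at least $q^2/12$ members, having the following property.*

*For all $I\in\mathcal I$ and $J\in\mathcal J$, with $G=F\setminus(I\cup J)$, there are orthogonal vectors $\xi,\zeta\in\mathbb R^F$ such that*

$$\xi_J=\zeta_I=(1,-1),\quad\xi_G=\zeta_G=:h,\quad\|h\|\le H,\quad|(e,\xi)|,\,|(e,\zeta)|\le2H\sqrt q,\tag{14}$$

*and one multiple $\hat\xi$ of $\xi$ minimizes $g$ on every subspace $V$ with $\xi\in V\subset\zeta^\perp$.*

*Proof.* If $F$ is split into halves whose sizes differ by at most one, each half has at least $0.1q^2$ two-element subsets. When $\nabla g(0)=0$, take any such split and all pairs, and set $h$, $\xi_I$, $\zeta_J$ and $\hat\xi$ equal to zero. From now on $\nabla g(0)\ne0$.

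*1) Choice of a level set.* For $j\in F$ let

$$\ell_j=\min\{g(y)\mid|y_j|\ge2\theta\|y_{-j}\|\}.$$

The constraint defines a symmetric cone with nonempty interior. This cone contains a descent direction at $0$, so $\ell_j<g(0)$. The minimizer of $g$ is nonzero and hence lies in at most one of these cones.

Let $U'$ be the half of $F$ with the smallest $\ell_j$, let $U$ be the other half, and put $\ell=\max_{j\in U'}\ell_j$. Then $\min g<\ell<g(0)$. The set $C=\{g\le\ell\}$ is compact and convex and does not contain $0$, so it generates a closed convex cone $Q$.

After rescaling the argument of $g$, we may assume that the point $z$ of $C$ nearest to the origin has $\|z\|=1$. Then $(z,y)\ge1$ on $C$.

*2) The family $\mathcal I$.* Since $\{g<\ell\}$ is dense in $C$,

$$|y_i|\le2\theta\|y_{-i}\|\qquad(y\in Q,\ i\in U).\tag{15}$$

Let $\mathcal I$ consist of the pairs $I\subset U$ for which

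$$\|y_I\|_\infty\le4\theta\|y_{F\setminus I}\|\qquad\text{for all }y\in Q.\tag{16}$$

For any other pair $I\subset U$ there is $y\in Q$ with $\|y_I\|_\infty=1$ and $\|y_{F\setminus I}\|<1/(4\theta)$. Charge this pair to an index $i\in I$ with $|y_i|=1$ and to the sign of $y_i$.

Suppose $k$ pairs have the same charge. Their second indices are distinct, so the average $\bar y\in Q$ of their vectors has $|\bar y_i|=1$ and $\|\bar y_{-i}\|\le1/(4\theta)+k^{-1/2}$. By (15), $k\le16K$. At most $32Kq$ pairs are therefore excluded, and $|\mathcal I|\ge q^2/12$.

*3) The family $\mathcal J$.* Here the bound on the asymmetry enters. It follows from (3) that

$$(\nabla g(z'),y'-z')\ge0\quad\Longrightarrow\quad g\big(z'-(y'-z')/K\big)\le g(y').\tag{17}$$

Let $z'$ minimize $g$ on the ball $\|y\|\le3$. Then $z'\in C$. Either $\nabla g(z')=0$, or $\|z'\|=3$ and $\nabla g(z')$ is a negative multiple of $z'$.

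Call $j\in U'$ regular if $|z_j|,|z_j'|\le1/(12\theta)$. At most $1440K$ indices of $U'$ are not regular.

For a regular $j$ take $y\in C$ with $\|y_{-j}\|\le|y_j|/(2\theta)$. From $(z,y)\ge1$ we get $|y_j|\ge\theta$. With $\mu=\theta/|y_j|$, the point $y'=(1-\mu)z+\mu y$ lies in $C$ and has the form

$$y'=\pm\theta e_j+b,\qquad\|b\|\le3/2,\qquad|b_j|\le1/(12\theta).$$

Since $(z',y')<9$, the premise of (17) holds. Both points $z'\pm(y'-z')/K$ thus lie in $C$, one by convexity and the other by (17). Multiplying them by $\theta$, we obtain two vectors

$$\pm e_j+b^{j,\pm}\in Q,\qquad\|b^{j,\pm}\|\le8\theta,\qquad|b^{j,\pm}_j|\le1/4.\tag{18}$$

Let $\mathcal J$ consist of the pairs $\{j,j'\}$ of regular indices with $|b^{j,\pm}_{j'}|\le1/4$ and $|b^{j',\pm}_j|\le1/4$. Each $b^{j,\pm}$ has at most $1024K$ entries of modulus above $1/4$. So at most $(1440+2048)Kq$ pairs are excluded, and $|\mathcal J|\ge q^2/12$.

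For $J\in\mathcal J$, project the four vectors (18) onto $\mathbb R^J$. The support function of their convex hull is at least $\|\cdot\|_\infty-\frac14\|\cdot\|_1\ge\frac12\|\cdot\|_\infty$. The hull therefore contains the $\ell_1$-ball of radius $1/2$. Hence

$$\text{for each }p\in\mathbb R^J\text{ there is }y\in Q\text{ with }y_J=p,\quad\|y_{F\setminus J}\|\le16\theta\|p\|_1.\tag{19}$$

*4) The vectors $\xi$ and $\zeta$.* Let $I=\{i,i'\}\in\mathcal I$ and $J\in\mathcal J$, and consider

$$\min\big\{\tfrac12\|y_G\|^2+y_i-y_{i'}\ \big|\ y\in Q,\ y_J=(1,-1)\big\}.$$

By (19), some feasible point has value at most $558K$. By (16), the objective is at least $\frac12\|y_G\|^2-8\theta(\|y_G\|+\sqrt2)$, and its level sets in the feasible set are bounded. So a minimizer $\xi$ exists, and the two estimates give $\|\xi_G\|\le43\theta$.

The cone $Q$ projects onto $\mathbb R^J$, so the equality constraint has a Lagrange multiplier $\zeta_J$. Complete it to $\zeta\in\mathbb R^F$ by $\zeta_G=\xi_G$ and $\zeta_I=(1,-1)$. The optimality conditions are

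$$(\zeta,y)\ge0\ \text{ for all }y\in Q,\qquad(\zeta,\xi)=0.\tag{20}$$

We have $\|\xi_{F\setminus I}\|=\|\zeta_{F\setminus J}\|\le45\theta$. Now (16) gives $\|\xi_I\|_\infty\le180K$, while (19) and (20) give $\|\zeta_J\|_\infty\le720K$. Since $1440K\le H\sqrt q$, all of (14) follows.

Finally, some positive multiple $\hat\xi$ of $\xi$ lies in $C$, and by (20) it minimizes $(\zeta,\cdot)$ on $C$. Since $\zeta\ne0$ and $\ell>\min g$, the gradient $\nabla g(\hat\xi)$ is a multiple of $\zeta$. Thus $\hat\xi$ minimizes $g$ on $\zeta^\perp$. $\square$

For a subspace $V\subset\mathbb R^m$, call $(u,\lambda)$ a *complementary pair with offset $\omega$* if

$$u\in e+V,\qquad\lambda\in e+V^\perp,\qquad u_l\lambda_l=0\ \text{ for all }l,\qquad(e,u)=m/2+\omega.$$

No signs are prescribed. Since $(u-e,\lambda-e)=0$, such a pair has $(e,\lambda)=m/2-\omega$.

**Lemma 5.** *Let $\xi,\zeta$ be as in Lemma 4, with $I=\{i,i'\}$ and $m=|G|$. There are a two-dimensional subspace $X\ni\xi$, not orthogonal to $e$, and a linear map $E:\mathbb R^G\to\mathbb R^F$ with the following properties.*

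1) *The map $(\chi,y)\mapsto\chi+Ey$ is injective on $X\times\mathbb R^G$, and its range is orthogonal to $\zeta$.*

2) *If a subspace $V\subset\mathbb R^G$ has a complementary pair $(u,\lambda)$ with offset $\omega$, then $\hat V=X+EV$ has a complementary pair $(\hat u,\hat\lambda)$ with offset $\rho^2\omega$, where $\hat u_G=\rho u$, $\hat u_J=0$ and*

$$\hat u_i+\hat u_{i'}=2+\delta m/2-\delta\rho\omega,\qquad\hat u_i-\hat u_{i'}=(e,\zeta)-\rho(h,u).\tag{21}$$

*The same formulas hold for $\hat\lambda$ after replacing $(u,I,J,\zeta,\omega)$ by $(\lambda,J,I,\xi,-\omega)$.*

*Proof.* Define $\xi',\zeta'\in\mathbb R^F$ by

$$\xi'_G=\zeta'_G=\delta e,\qquad\xi'_J=\zeta'_I=(1,1),\qquad(e,\xi'_I)=(e,\zeta'_J)=-\delta^2m/2,\qquad(\xi',\zeta)=(\xi,\zeta')=0.$$

These equations fix the sum and the difference of the two entries of $\xi'_I$, and likewise of $\zeta'_J$. They also imply $(\xi',\zeta')=0$. Hence $X=\operatorname{span}\{\xi,\xi'\}$ is orthogonal to $S=\operatorname{span}\{\zeta,\zeta'\}$. Moreover

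$$(e,\xi')=(e,\zeta')=2+\delta m-\delta^2m/2>0.$$

The restrictions $X\to\mathbb R^J$ and $S\to\mathbb R^I$ are bijective. So there is a unique vector $Ey\perp S$ that equals $y$ on $G$ and $0$ on $J$. Similarly, there is a unique $E'y\perp X$ that equals $y$ on $G$ and $0$ on $I$. Item 1) follows.

We have $(Ey,E'y')=(y,y')$, and a dimension count gives $\hat V^\perp=S+E'V^\perp$. Put

$$\hat u=e-\xi'+\rho E(u-e),\qquad\hat\lambda=e-\zeta'+\rho E'(\lambda-e).$$

Then $\hat u_G=\rho u$, $\hat u_J=0$, $\hat\lambda_G=\rho\lambda$ and $\hat\lambda_I=0$, so this pair is complementary. The equations $(\zeta',\hat u-e)=0$ and $(\zeta,\hat u-e)=0$ are exactly (21). Summing the entries gives $(e,\hat u)=(m+4)/2+\rho^2\omega$. The formulas for $\hat\lambda$ are symmetric. $\square$

By (21), the signs of $\hat u$ are correct as long as $(h,u)$ is small. The large entries of $u$ will occur at indices chosen in later rounds, and the next lemma controls their total effect.

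**Lemma 6.** *Suppose that in each round $r=1,2,\dots$ we are given families $\mathcal I_r,\mathcal J_r$ as in Lemma 4, choose $I_r\in\mathcal I_r$ and $J_r\in\mathcal J_r$, and then receive a vector $h^r$ with $\|h^r\|\le H$. The choices can be made, without knowledge of later rounds, so that*

$$\sum_{r>t}\rho^{r-t}\|h^t_{I_r\cup J_r}\|_1\le\frac1{16}\qquad\text{for every }t.\tag{22}$$

*Proof.* After round $t$ we open a reserve $Z_t=1/32$, which is updated in each later round and stays positive. Before round $r$ put

$$\alpha_t=\rho^{r-t}H/Z_t,\qquad P_r=\sum_{t<r}\alpha_t^2.$$

We maintain $P_r\le\delta q/800$, starting from $P_1=0$.

In round $r$, forbid each index $l$ for which $\rho^{r-t}|h^t_l|>Z_t/8$ for some $t<r$. At most $64P_r\le q/25$ indices are forbidden. Each family therefore keeps at least $q^2/12-q^2/25\ge q^2/25$ pairs without forbidden indices.

Draw $I$ and $J$ uniformly from the remaining pairs. Any given index belongs to $I\cup J$ with probability at most $25/q$. Thus the variables $Y_t=\rho^{r-t}\|h^t_{I\cup J}\|_1$ satisfy

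$$0\le Y_t\le Z_t/2,\qquad\mathbb EY_t^2\le100\rho^{2(r-t)}H^2/q=100\alpha_t^2Z_t^2/q.\tag{23}$$

Replace $Z_t$ by $Z_t-Y_t+\mathbb EY_t$, which is at least $Z_t/2$. Apply the inequality $(1-y)^{-2}\le1+2y+8y^2$, valid for $|y|\le1/2$, to $y=(Y_t-\mathbb EY_t)/Z_t$. This gives

$$\mathbb EP_{r+1}\le\rho^2\Big(P_r+\frac{800P_r^2}q\Big)+(32H)^2\le(1-\delta)\frac{\delta q}{800}+1024H^2\le\frac{\delta q}{800},$$

because $\delta^2q/800=1250H^2$. Choose an outcome $(I_r,J_r)$ with $P_{r+1}\le\delta q/800$.

Since $Z_t$ remains positive, the sum of the realized $Y_t$ over all rounds is at most $1/32$ plus the sum of their means. By (23), the latter sum is at most $10H/(\delta\sqrt q)=0.01$. $\square$

*Proof of Theorem 3.* Let $W$ denote the range of $A$, which is still to be chosen. Since $(a,x)=(e,Ax)$, a step with penalty $\Phi$ minimizes $\bar\Phi(w)=(e,w)+\Phi(e+w)$ over $w=Ax\in W$.

*1) The replies.* After round $t$ we shall have a set $F_t$ of $q-4t$ indices, a subspace $X_t\subset\mathbb R^q$ of dimension $2t$, and a linear map $E_t:\mathbb R^{F_t}\to\mathbb R^q$ such that $(\chi,y)\mapsto\chi+E_ty$ is injective on $X_t\times\mathbb R^{F_t}$. The first $t$ replies will be correct for

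$$W=X_t+E_tV_t,\qquad\text{whatever the subspace }V_t\subset\mathbb R^{F_t}.$$

Initially $F_0=\{1,\dots,q\}$, $X_0=\{0\}$ and $E_0$ is the identity. Note that $|F_t|\ge0.9q$ for $t\le N$.

In round $t$ the method presents $\Phi$. By Lemma 1, the function

$$g(y)=\min_{\chi\in X_{t-1}}\bar\Phi(\chi+E_{t-1}y)$$

is a penalty with $K(g)\le K$. Apply Lemma 4 to $g$, choose $I_t,J_t$ by Lemma 6, and denote the resulting vectors by $\xi^t,\zeta^t,\hat\xi^t,h^t$. With $X$ and $E$ from Lemma 5, put

$$F_t=F_{t-1}\setminus(I_t\cup J_t),\qquad X_t=X_{t-1}+E_{t-1}X,\qquad E_t=E_{t-1}E.$$

This commits us to $V_{t-1}=X+EV_t$. For every $V_t$ we have $\xi^t\in V_{t-1}\subset(\zeta^t)^\perp$, so $\hat\xi^t$ minimizes $g$ on $V_{t-1}$. The minimizer of $\bar\Phi$ on $W$ is therefore independent of $V_t$ and lies in $X_t$.

To return $x^t$ as well, we fix two new columns of $A$ in each round, so that the first $2t$ columns form a basis of $X_t$. Since $X_1$ is not orthogonal to $e$, we can give the first column sum $1$ and all other columns sum $0$. At the end we complete them in the same way to a basis of $W$. Then $A^Te=a$, and all replies are correct.

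*2) Two completions.* Let $m=q-4N$. Choose a set $D\subset F_N$ of size either $\lceil m/4\rceil$ or $m-\lceil m/4\rceil$. Let $u^N$ be its indicator vector, and let $\lambda^N=e-u^N$.

Since $1\le n-2N\le m-1$, there is a subspace $V_N$ of dimension $n-2N$ that contains $\lambda^N$ and is orthogonal to $u^N$. Then $\dim W=n$, and $(u^N,\lambda^N)$ is a complementary pair for $V_N$. In the two cases its offset is $-\omega$ or $\omega$, where $q/5\le\omega\le m/4$.

Applying Lemma 5 backwards, we obtain complementary pairs $(u^t,\lambda^t)$ for $V_t$, $t=N-1,\dots,0$. Their offsets are $\pm\rho^{2(N-t)}\omega$.

*3) Feasibility.* We show by backward induction that all entries of $u^t$ lie in $[0,\delta q]$. This is clear for $t=N$.

Assume it for $u^t,\dots,u^N$. For $r>t$, the vector $u^t$ vanishes on $J_r$ and equals $\rho^{r-t-1}u^{r-1}$ on $I_r$. On $F_N$ its entries are at most $1$. Hence (22) gives

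$$\rho|(h^t,u^t)|\le\delta q/16+H\sqrt q.$$

By (14) and (21), the two entries of $u^{t-1}$ on $I_t$ differ by at most $\delta q/16+3H\sqrt q<\delta q/5$.

The offset at level $t$ has modulus at most $|F_t|/4$, and $0.9q\le|F_t|\le q$. So (21) also shows that the sum of these two entries lies in $[\delta q/5,\delta q]$. Both entries therefore lie in $[0,\delta q]$. The other entries of $u^{t-1}$ are zeros or entries of $\rho u^t$, which completes the induction.

The same argument shows that $\lambda^t\ge0$.

*4) The optimal values.* We have found nonnegative complementary vectors $u^0\in e+W$ and $\lambda^0\in e+W^\perp$. They are an optimal slack vector of (2) and an optimal dual solution. The two optimal values are thus

$$(e,u^0)-q=-q/2\pm\rho^{2N}\omega,$$

and they differ by at least $\frac25q\rho^{2N}$. $\square$

We can now state the complexity. The constants in $\Theta$ and $\Omega$ below are absolute.

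**Theorem 4.** *Let $1\le K\le10^{-10}q$ and $\exp(-\sqrt{Kq})\le\epsilon\le0.1$. Consider either all LPs or all convex programs that have $q$ constraints and satisfy A1 and A2.*

1) *The least number of steps in which a method of asymmetry $K$ can guarantee an $\epsilon$-solution is*

$$\Theta\Big(\sqrt{q/K}\,\ln\frac1\epsilon\Big).\tag{24}$$

2) *Let $\psi$ be a $C^2$ transformation. If $K(\psi)=K$ and $q\ge q_0(\psi)$, then (24) is also the least number of steps for $\psi$-methods. If $K(\psi)=\infty$, one step suffices.*

*Proof.* The upper bounds are given by Theorem 2. By Lemma 1, every $\psi$-method has asymmetry $K(\psi)$, so only the lower bound in 1) remains.

Take $n=\lfloor q/2\rfloor$, and suppose that $N$ steps suffice. If $N>n/20$, the claim follows from $\sqrt{q/K}\ln(1/\epsilon)\le q$.

Otherwise the method gives the same output $(x,\lambda)$ on the two problems of Theorem 3. For $N=0$, use the two completions in its proof directly. Both optimal values lie between $-(e,\lambda)$ and $(a,x)$, so $\epsilon\ge\frac25\rho^{2N}$. Since $\ln(1/\rho)\le2\delta$ and $\ln(0.4/\epsilon)\ge\frac12\ln(1/\epsilon)$, we get $N\ge\ln(1/\epsilon)/(8\delta)$. $\square$

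**Corollary.** *The following bounds hold for LP when the indicated value of $K$ satisfies the hypotheses of Theorem 4.*

| Allowed penalties | $K$ | Number of steps |
|---|---|---|
| Curvature ratio at most $\kappa$, as in item 2) of Lemma 1 | $\sqrt\kappa$ | $\Theta(\kappa^{-1/4}\sqrt q\,\ln(1/\epsilon))$ |
| Strictly convex polynomials of degree at most $\nu$ | $3\nu^2$ | $\Omega(\nu^{-1}\sqrt q\,\ln(1/\epsilon))$ |
| Strictly convex sums of a convex quadratic and $\lVert Du-b\rVert_\nu^\nu$, with $\nu\ge2$ and any $D,b$ | $3\nu$ | $\Omega(\sqrt{q/\nu}\,\ln(1/\epsilon))$ |

The lower bounds follow from Lemma 1. In the first row the upper bound is attained by $\psi_K$, or by the quadratic if $K<4$.

**Remark 1.** The transformations of the class $\Psi$ in [15] are increasing, so their asymmetry is infinite by item 5) of Lemma 1. One unrestricted step with a copy of such a transformation already solves (P) to any accuracy.

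Suppose, however, that a rule for the scaling parameters keeps all ratios $\lambda_i^{s+1}/\lambda_i^s$ in $[1/2,2]$ on every input. Then $\psi$ can be continued quadratically outside $(\psi')^{-1}([1/2,2])$ without changing any step on LP. The continued function has finite asymmetry by item 2) of Lemma 1. For large $q$, Theorem 3 therefore applies to every such LT method.

## 7 Concluding Remarks

An ellipsoid is symmetric about its center, whereas an inequality constraint is one-sided. Theorem 4 shows that, in the worst case, a nonquadratic step gains only as much as its Bregman balls reproduce this one-sidedness. Coupling the constraints or raising the order of growth helps only through $K$.

The linear rate with a ratio depending only on the dual dimension, anticipated in [15], holds for the method (9)–(10). This method starts from a central point and rescales the multipliers before each step. We make no such claim for the original parameter rule of [15].

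We have counted exact steps and have not estimated the cost of one step. Theorem 3 does not restrict algorithms that read the entries of $A$. Some upper limit on $N$ is necessary in it, since $q$ quadratic steps determine the range of $A$. No effort was made to reduce the numerical constants.

Two questions remain open. The first is the complexity of randomized methods. Our construction depends on the method being deterministic, and Lee and Sidford [11] use randomization to solve LP with $\tilde O(\sqrt n\ln(1/\epsilon))$ linear systems. The second is the exact rate when $K$ is much larger than $q$.
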